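\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Equilibrium existence in USV swarm confrontation is $\ER$-complete just beyond the monotone regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the equilibrium guarantee for the unmanned surface vehicle (USV) swarm confrontation game of Yuwen \emph{et al.} can be extended. That game has two coalitions, quadratic costs, and linear constraints, and it has a unique pure Nash equilibrium (NE) when its task weights satisfy linear matrix inequalities (LMIs). For arbitrary positive weights, best responses are shown to remain computable in polynomial time, whereas deciding whether a pure NE exists is complete for the existential theory of the reals. For every fixed $\varepsilon\in(0,1)$, hardness holds even if one swarm has a convex cost and reducing the avoidance weights by the fraction $\varepsilon$ restores the LMIs. In the same class of games, the NE set can be a copy of any compact set given by a system of non-strict integer polynomial inequalities, and deciding existence up to an inverse polynomial tolerance is NP-hard. The constructions use only the original tasks and constraints, but require swarm sizes that grow with $1/\varepsilon$, unequal intruder weights, and large formation offsets. Finally, the exact red avoidance weight at which the original simulation scenario first loses its equilibrium is found.
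\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{vasion} is an essential part of a confrontation between unmanned surface vehicle (USV) swarms, since an intruder must approach its target while keeping away from the opposing vessels. Yuwen, Zhou, Luan, Wen, and Huang \cite{Yuwen} modeled such a confrontation as a game between two coalitions, with quadratic costs for approach, avoidance, interception, and formation keeping. All vessels stay in a rectangular battlefield, and each swarm shares a supply line limit. They proved that a unique Nash equilibrium (NE) exists if the task weights satisfy linear matrix inequalities (LMIs), and they designed a distributed controller that reaches it. They also observed that avoidance contributes negative curvature. The LMIs therefore restrict precisely this task, and their simulation uses an avoidance weight of $4.7\times10^{-6}$ against an approach weight of $0.45$. It is natural to ask whether a better test could decide existence for all weights.

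Available guarantees rest on convexity. Distributed NE seeking for coalitions typically assumes a monotone pseudogradient \cite{Ye,Zeng}. Uniqueness also follows from weaker P-function conditions \cite{Parise}, and existence only needs each cost to be convex in its owner's action \cite{Rosen}. Without convexity, semidefinite relaxations can find an NE of a generic polynomial game or detect that there is none, but with no polynomial time bound \cite{Nie}. For integer programming games, existence is $\Sigma_2^p$-complete \cite{Carvalho}. In those games, however, a single best response is already NP-hard. Such results do not apply to the confrontation model, whose Hessians are diagonal plus low rank and whose intruders sense the opponent only through its centroid.

Finite games suggest what to expect. With two players, the mixed equilibria form a finite union of rational polytopes, and standard questions about them are NP-complete \cite{Gilboa}. With three players, the costs are cubic, sets of totally mixed equilibria realize all real algebraic varieties \cite{Datta}, and deciding whether an equilibrium lies in a given ball is complete for the existential theory of the reals, denoted by $\ER$ \cite{Schaefer}. For zero-sum games between teams whose members act as separate players, approximating a mixed equilibrium was recently proved PPAD-complete \cite{Anagnostides}. The confrontation game has two players, affine gradients, and linear constraints, so it might be expected to behave like the first of these cases.

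This paper shows that it behaves like the second, arbitrarily close to the LMI region. The contributions are the following.
\begin{enumerate}
\item For all positive weights, a best response is computable in polynomial time, yet deciding whether a pure NE exists is $\ER$-complete (Theorems \ref{ThmBR} and \ref{ThmER}). Hardness holds when one swarm has a convex cost and any prescribed relative reduction of the avoidance weights restores the LMIs of \cite{Yuwen}. Unless $\mathrm{P}=\ER$, which implies $\mathrm{P}=\mathrm{NP}$, these LMIs cannot be improved to an exact polynomial time test. A version with inverse polynomial tolerance is NP-hard (Theorem \ref{ThmGap}).
\item In the same class, every compact set given by a system of non-strict integer polynomial inequalities is the bijective affine image of an NE set (Theorem \ref{ThmUniv}). A unique NE is rational under the LMIs, but here it can have any algebraic degree. Unlike \cite{Datta,Schaefer}, this requires only two players and quadratic costs. No earlier result of this kind for linearly constrained two-player quadratic games is known to the author.
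\item The cause is the interaction of avoidance with the supply line. If both costs are convex, or if both supply limits are redundant, the NE set is a finite union of polytopes (Proposition \ref{PropPoly}).
\end{enumerate}
These are worst-case results. The constructed games have many vessels, two classes of intruder weights in each swarm, and formation offsets larger than the battlefield.

Section \ref{SecPre} collects background, and Section \ref{SecModel} recalls the model. Section \ref{SecNE} proves the upper bounds. Section \ref{SecCon} gives the construction and the matching lower bound. Section \ref{SecEx} revisits the simulation of \cite{Yuwen}, and Section \ref{SecEnd} draws conclusions.

\textit{Notations}. The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm. A \emph{list} is a nonempty finite sequence of indices, possibly with repetitions. For a list $\Gamma$ of length $|\Gamma|$, let $\zeta(\Gamma)=\sum_{j\in\Gamma}\zeta_j$ and $\Var_\Gamma(\zeta)=\sum_{j\in\Gamma}(\zeta_j-\zeta(\Gamma)/|\Gamma|)^2$. The list $2\Gamma$ consists of two copies of $\Gamma$, so that $\Var_{2\Gamma}=2\Var_\Gamma$.

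\section{Preliminaries}\label{SecPre}

\subsection{Existential Theory of the Reals}
The class $\ER$ consists of the decision problems that reduce in polynomial time to real solvability of a system of integer polynomial equations and inequalities. It lies between NP and PSPACE; see \cite{Schaefer}.

\begin{lemma}[\cite{Abrahamsen}]\label{LemINV}
It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$.
\end{lemma}

\begin{lemma}[\cite{Erickson}]\label{LemVer}
A problem is in $\ER$ if and only if its positive instances are exactly those with a certificate of polynomially many real numbers and bits that is accepted by a fixed polynomial time real random access machine.
\end{lemma}

\subsection{Square Systems}
A \emph{square system} has unknowns $\xi\in[-R,R]^\nu$, with $R$ a positive integer. It consists of non-strict affine inequalities with integer coefficients and $p\geq1$ equations
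\begin{equation}\label{Square}
\xi_{\tau(j)}=\xi_{\pi(j)}^2,\qquad j=1,\ldots,p,
\end{equation}
where $\tau(j),\pi(j)\in\{1,\ldots,\nu\}$. Its \emph{size} is the sum of $\nu$, $p$, $R$, the number of inequalities, and the absolute values of all coefficients. A set $X\subset\mathbb{R}^{\nu_0}$ is called \emph{basic} if it is the solution set of finitely many non-strict polynomial inequalities with integer coefficients.

\begin{lemma}\label{LemSq}
Every compact basic set $X\subset\mathbb{R}^{\nu_0}$ is the projection onto the first $\nu_0$ coordinates of the solution set of a square system, on which the other coordinates are integer polynomials in the first $\nu_0$. Moreover, solvability of square systems is $\ER$-hard, by a reduction that outputs systems of polynomial size.
\end{lemma}

\begin{proof}
Evaluate the defining polynomials by additions and multiplications, and introduce an unknown for each intermediate value. An affine equation is a pair of inequalities. Replace each product $z=xy$ by $4z=(x+y)^2-(x-y)^2$, with new unknowns for $x\pm y$ and their squares. If no square occurs, add an unknown for $\xi_1^2$. Compactness provides $R$. Applied to the systems of Lemma \ref{LemINV}, this gives bounded coefficients and $R=16$.
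\end{proof}

\subsection{Quadratic Functions on Polytopes}
Let a quadratic function be minimized over a polytope. A \emph{pattern} is a subset of the defining inequalities. A feasible point is \emph{stationary for a pattern} if it satisfies these inequalities with equality and is a critical point of the function on the affine space that they define. Such points solve a linear system of equations and inequalities. Two elementary facts will be used.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Every minimizer is stationary for its set of active inequalities.
\item All stationary points for one pattern have the same value, because a univariate quadratic with two critical points is constant.
\end{enumerate}

\section{USV Swarm Confrontation Model}\label{SecModel}

\subsection{Objectives and Constraints}
The model is that of \cite{Yuwen}. Swarm $1$ is red, swarm $2$ is blue, and $k=3-i$ is the opponent of swarm $i$. Swarm $i$ has $m_i$ vessels with positions $x_{ij}\in\mathbb{R}^2$ and a command center $x_i^{\mathrm{trg}}$. It is divided into nonempty formations of intruders and defenders, with centroids $\bar{x}_i^{\mathrm{iv}}$ and $\bar{x}_i^{\mathrm{df}}$. Intruder $j$ has the cost
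\begin{align}
J_{ij}={}&l_{j1}\|x_{ij}-x_k^{\mathrm{trg}}\|^2-l_{j2}\sum_{q=1}^{m_k}\|x_{ij}-x_{kq}\|^2\notag\\
&+l_{j4}\|x_{ij}-\bar{x}_i^{\mathrm{iv}}-\Delta_{ij}\|^2,\label{CostIv}
\end{align}
where $l_{j1}$, $l_{j2}$, and $l_{j4}$ are its approach, avoidance, and formation weights, and $\Delta_{ij}\in\mathbb{R}^2$ is its offset. Defender $j$ is assigned to an opposing intruder $\sigma(j)$ and has the cost
\begin{align}
J_{ij}={}&l_{j1}\|x_{ij}-\tfrac12(x_{k\sigma(j)}+x_i^{\mathrm{trg}})\|^2
+l_{j2}\|x_{ij}-x_{k\sigma(j)}\|^2\notag\\
&+l_{j4}\|x_{ij}-\bar{x}_i^{\mathrm{df}}-\Delta_{ij}\|^2
+l_{j5}\|\bar{x}_i^{\mathrm{df}}-x_i^{\mathrm{trg}}\|^2.\label{CostDf}
\end{align}
Several defenders may share an intruder. All weights are positive, and their dependence on $i$ is suppressed.

Every vessel lies in a common rectangle with sides parallel to the axes. The red supply line is a vertical line on the left, and the blue one is on the right. The horizontal distances of the vessels of a swarm from its supply line must sum to at most a given budget. As in \cite{Yuwen}, the constraints are assumed strictly feasible. All position data and weights are rational.

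The weights $l_{j3}$ of \cite{Yuwen} belong to heading costs, which do not involve positions. The heading game has exactly one equilibrium, in which each intruder takes its prescribed heading and each defender takes the heading opposite to that of its intruder. The heading LMIs of \cite{Yuwen} hold when the intruders have heading weight $m_1+m_2$, the defenders have heading weight $1$, and $m_1=m_2$. This choice is understood in the construction, and headings are omitted below.

\subsection{Coalition Game}
Swarm $i$ chooses all its positions to minimize $J_i=m_i^{-1}\sum_jJ_{ij}$.

\begin{definition}
A feasible profile is a \emph{$\delta$-NE} if neither swarm can lower its cost by more than $\delta$ by changing its own positions feasibly. An \emph{NE} is a $0$-NE. Only pure strategies are considered.
\end{definition}

The game splits into a horizontal game and a vertical game, and its NE set is the product of theirs. Only the horizontal game has supply limits. Let $\Xi_{\mathrm g}$ be the symmetric part of the Jacobian of the horizontal pseudogradient. The position LMI of \cite{Yuwen} is
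\begin{equation}\label{LMI}
\Xi_{\mathrm g}\succ0,
\end{equation}
and it guarantees a unique NE \cite[Theorem 1]{Yuwen}. The lower bounds concern games that nearly satisfy it.

\begin{definition}\label{DefCrit}
Let $\varepsilon\in(0,1)$. A confrontation game is \emph{$\varepsilon$-critical} if the following hold.
\begin{enumerate}[label=(\arabic*)]
\item The swarms have the same size $M$, the battlefield is $[0,1]\times[-1,1]$, the supply lines contain its vertical sides, and the command centers are $(0,0)$ and $(1,0)$. The offsets of each formation sum to zero.
\item The blue cost is convex in the blue positions.
\item Condition \eqref{LMI} holds after all avoidance weights are multiplied by $1-\varepsilon$.
\end{enumerate}
\end{definition}

\section{Nash Equilibrium Analysis}\label{SecNE}
This section treats arbitrary positive weights. Minimizing a separable concave quadratic under a knapsack constraint is NP-hard in general \cite{More}. Here all vessels have the same range, which permits a sorting argument.

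\begin{theorem}\label{ThmBR}
A best response to rational opposing positions is computable in polynomial time. Deciding whether a confrontation game has an NE belongs to $\ER$.
\end{theorem}

\begin{proof}
Fix a swarm, a coordinate direction, and the opposing positions, and rescale the range to $[0,1]$. Let $u$ collect the coordinates of one formation, and let $s=\one^\top u$. By \eqref{CostIv} and \eqref{CostDf}, the cost of this formation is, up to a constant,
\[
\sum_j\bigl[\alpha_ju_j^2+(\beta_j+\gamma_js)u_j\bigr],
\]
where $\alpha_j$ and $\gamma_j$ are constants and $\beta_j$ is affine in the opposing positions. The two formations interact only through their sums, in the supply limit.

Take a minimizer, and call $j$ concave if $\alpha_j\leq0$. If two concave coordinates lie in $(0,1)$, the cost is concave along the line on which only these two vary and their sum is fixed. By minimality it is constant there, so one of them can be moved to an endpoint. Hence, some minimizer has at most one fractional concave coordinate. Order the other concave indices by $\alpha_j+\beta_j+\gamma_js$, breaking ties by index. Exchanging an earlier $0$ with a later $1$ does not raise the cost, so the ones may be assumed to come first. For $\alpha_j>0$, the Karush-Kuhn-Tucker (KKT) conditions at fixed $s$ give a common multiplier $\lambda$ such that $u_j$ is the projection of $(\lambda-\beta_j-\gamma_js)/(2\alpha_j)$ onto $[0,1]$.

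The active bounds of the formation are thus determined by the fractional concave index, if any, by the number of concave coordinates equal to $1$, and by the signs of $O(m_i^2)$ affine functions of $(s,\lambda)$. These sign vectors correspond to the cells, edges, and vertices of a planar line arrangement, which can be enumerated in polynomial time. Combining both formations with the two states of the supply limit yields a polynomial family of patterns that contains the active set of some minimizer.

By (F1) and (F2), the optimal value is the least stationary value over those patterns in the family that have a stationary point. For rational input, linear programming finds one such point per pattern, which proves the first claim.

For the second claim, use Lemma \ref{LemVer}. The certificate contains a real feasible profile, from which the verifier computes the four families of patterns. For each pattern, the certificate also contains either a Farkas certificate that no stationary point exists, or a stationary point whose cost is at least that of the profile. Such a certificate exists exactly when the profile is an NE, and it can be checked with polynomially many arithmetic operations and comparisons.
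\end{proof}

\begin{proposition}\label{PropPoly}
If each $J_i$ is convex in the positions of swarm $i$, the NE set is a nonempty finite union of rational polytopes. If both supply limits are implied by the battlefield bounds, the NE set is a possibly empty finite union of polytopes for all weights.
\end{proposition}

\begin{proof}
In the convex case an NE exists by \cite[Theorem 1]{Rosen}, and the KKT conditions characterize equilibria. For each choice of active sets they form a rational linear system. Projecting out the multipliers proves the first claim.

Without supply limits the formations optimize separately. The defender problem is convex, so its best response graph is a finite union of polyhedra. In each coordinate direction, the intruder problem depends on the opponent only through the sum $S$ of the opposing coordinates, and its gradient is affine in $S$. For each pattern, consider the values of $S$ at which some stationary point is a minimizer. They form a closed semialgebraic subset of $\mathbb{R}$, hence a finite union of closed intervals. On these intervals every stationary point is a minimizer by (F2). By (F1), the intruder best response graph is also a finite union of polyhedra. The NE set is the intersection of these graphs and is bounded.
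\end{proof}

\section{Hard Confrontation Games}\label{SecCon}
This section converts a square system into an $\varepsilon$-critical game. The positions of blue intruders represent the unknowns. Red can advance its intruders only by withdrawing defenders, because both use the same supply. Each possible size of the attack tests one inequality in the unknowns. An actual attack, however, draws a blue defender to a position that makes red abandon it. An NE therefore exists only where no attack is profitable.

Fix a square system and $\varepsilon\in(0,1)$, and put $D=2R$ and $\kappa=1/D\leq1/2$. The symbol $\poly$ denotes a quantity bounded by a fixed polynomial in $1/\varepsilon$ and the size of the system. Each auxiliary integer is taken to be the least one allowed by the stated condition, with maxima replaced by termwise upper bounds. It is then at most $\poly$ and is computable in polynomial time.

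\subsection{Algebraic Encoding}
Let $N=2(\nu+p)$ and
\[
\mathcal Z=\{\zeta\in[-\tfrac12,\tfrac12]^N:\one^\top\zeta=0\}.
\]
The next lemma moves all nonconvexity into a single reverse convex inequality, a device familiar from global optimization \cite{Tuy}.

\begin{lemma}\label{LemEnc}
There are lists $\Gamma_s$ and affine functions $L_s$ with integer coefficients, $s=0,\ldots,K$, for which
\begin{equation}\label{Tests}
h_s=L_s+\kappa\Var_{\Gamma_s}
\end{equation}
has the following property. The map $\zeta\mapsto D(\zeta_1,\ldots,\zeta_\nu)$ is a bijection, with rational linear inverse, from
\[
\mathcal S=\{\zeta\in\mathcal Z:h_s(\zeta)\leq h_0(\zeta),\ s=1,\ldots,K\}
\]
onto the solution set of the square system. The number $K$, the list lengths, and the coefficients are at most $\poly$ in magnitude.
\end{lemma}

\begin{proof}
Write $y_j=\zeta_{\nu+j}$ for $j\leq p$, and $j'=j+\nu+p$ for $j\leq\nu+p$. Let $\Gamma_0=(\pi(1),\pi(1)',\ldots,\pi(p),\pi(p)')$, and set
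\[
h_0=\kappa\Var_{\Gamma_0}-\sum_{j=1}^py_j,\qquad h_1=0,\qquad h_2=2h_0.
\]
The function $h_2$ uses the list $2\Gamma_0$, and an affine function uses any list of length one. The remaining functions $h_s$ are
\begin{enumerate}[label=(\alph*)]
\item $\pm(\zeta_j+\zeta_{j'})$ for $j\leq\nu+p$;
\item $\kappa\Var_{(\pi(j),\pi(j)')}-y_j$ for $j\leq p$;
\item $\pm(\zeta_{\tau(j)}-D^2y_j/2)$ for $j\leq p$;
\item $\ell(D\zeta_1,\ldots,D\zeta_\nu)$ for each inequality $\ell(\xi)\leq0$ of the system.
\end{enumerate}

Let $\zeta\in\mathcal S$ and $\xi_j=D\zeta_j$. The inequalities $h_1\leq h_0$ and $h_2\leq h_0$ give $h_0=0$, so all functions in (a)--(d) are nonpositive. By (a), $\zeta_{j'}=-\zeta_j$. The functions in (b) then equal $2\kappa\zeta_{\pi(j)}^2-y_j$ and sum to $h_0=0$, so each vanishes. Now (c) gives \eqref{Square}, and (d) gives the affine inequalities. Moreover, (a) and (c) determine $\zeta$ linearly from $\xi$.

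Conversely, for a solution $\xi$, put $\zeta_j=\xi_j/D$, $y_j=2\kappa\zeta_{\pi(j)}^2$, and $\zeta_{j'}=-\zeta_j$. This point lies in $\mathcal Z$ and satisfies $h_s\leq0=h_0$ for all $s$.
\end{proof}

\subsection{Core Game}
The core game is played on $[0,1]$. Blue has intruders $z\in[0,1]^N$ and one defender $w$, and $\zeta=z-\frac12\one$. Red has intruders $u\in[0,1]^n$ and defenders $v\in[0,1]^d$, subject to
\begin{equation}\label{Supply}
\one^\top u+\one^\top v\leq n.
\end{equation}

The assignments $\sigma(1),\ldots,\sigma(d)$ of the red defenders are obtained by concatenating the $2K+1$ blocks
\begin{equation}\label{Blocks}
2\Gamma_0,\ H_1,\ 2\Gamma_1,\ \ldots,\ H_K,\ 2\Gamma_K.
\end{equation}
The list $H_s$ is chosen so that
\begin{equation}\label{Adjust}
\zeta(\Gamma_{s-1})+\zeta(H_s)+\zeta(\Gamma_s)=L_{s-1}^0(\zeta)-L_s^0(\zeta)
\end{equation}
on $\mathcal Z$, where $L_s^0=L_s-L_s(0)$. This prescribes an integer multiplicity for each index. Since $\one^\top\zeta=0$, a common integer can be added to make all multiplicities positive.

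Let $r_s$ be $|\Gamma_s|$ plus the total length of the blocks after $2\Gamma_s$. Put $n=r_0<d$ and $a_s=n-r_s$, so that $0=a_0<\cdots<a_K<n$. For a defender $q$ in the $e$-th block of \eqref{Blocks}, let $t_q=2e+\kappa\zeta_{\sigma(q)}$. For $0\leq r\leq n$, define
\[
V(r,\zeta)=\min_{v\in[0,1]^d,\ \one^\top v\leq r}\ \sum_q(v_q^2-2t_qv_q).
\]
Choose an integer $C_0>2\max|V|$. For $a\in\{0,\ldots,n\}$, set
\[
U(a)=\begin{cases}
-V(r_s,0)-2\kappa L_s(0),&a=a_s,\\
U(0)+C_0,&a\notin\{a_0,\ldots,a_K\},
\end{cases}
\]
and $G(a,\zeta)=U(a)+V(n-a,\zeta)$.

\begin{lemma}\label{LemG}
For $\zeta\in\mathcal Z$ and $s=1,\ldots,K$,
\begin{equation}\label{Gap}
G(a_s,\zeta)-G(0,\zeta)=2\kappa\bigl(h_0(\zeta)-h_s(\zeta)\bigr).
\end{equation}
For every other $a\geq1$, $G(a,\zeta)>G(0,\zeta)$.
\end{lemma}

\begin{proof}
The second claim follows from the choice of $C_0$. For the first, consider the minimizer defining $V(r_s,\zeta)$. Since $t_q\geq7/4$, it uses all the supply. If $q$ is in a later block than $q'$, then $t_q-t_{q'}\geq3/2$, so a transfer from $v_{q'}$ to $v_q$ lowers the cost whenever it is feasible. Thus, the defenders after block $2\Gamma_s$ are at $1$, those before it are at $0$, and the $2|\Gamma_s|$ defenders in it have sum $|\Gamma_s|$. Minimizing under this equation gives
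\begin{equation}\label{Half}
v_q=\tfrac12+\kappa\bigl(\zeta_{\sigma(q)}-\zeta(\Gamma_s)/|\Gamma_s|\bigr),
\end{equation}
which lies in $[0,1]$ because $\kappa\leq1/2$. Substitution yields
\[
V(r_s,\zeta)=V(r_s,0)-2\kappa\bigl(\Lambda_s(\zeta)+\kappa\Var_{\Gamma_s}(\zeta)\bigr),
\]
where $\Lambda_s(\zeta)$ is $\zeta(\Gamma_s)$ plus the sum of $\zeta_{\sigma(q)}$ over all later blocks. The difference $\Lambda_{s-1}-\Lambda_s$ is the left side of \eqref{Adjust}. Hence, $\Lambda_0-\Lambda_s=L_0^0-L_s^0$ on $\mathcal Z$, and \eqref{Gap} follows from \eqref{Tests}.
\end{proof}

Choose integers $\psi\geq2\max|U|+1$ and $b\geq\psi+1$ with $2b\kappa\geq2\max|G|+1$. Let $c_j=U(j)-U(j-1)+\psi(2j-1)$ for $j=1,\ldots,n$. Then
\begin{equation}\label{Order}
c_{j+1}\geq c_j+1,\qquad \sum_{j=1}^ac_j-\psi a^2=U(a)-U(0).
\end{equation}
The red and blue costs of the core game are
\begin{align}
\Phi_1={}&\sum_j\bigl[c_ju_j+u_j(1-u_j)\bigr]-\psi(\one^\top u)^2\notag\\
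&+2b(\one^\top u)(\one^\top\zeta+w-1+\kappa)\notag\\
&+\sum_q(v_q^2-2t_qv_q),\label{CoreR}\\
\Phi_2={}&(\one^\top\zeta)^2+2b(\one^\top z)(\one^\top u+\one^\top v-n)\notag\\
&+(w-1+\kappa-\kappa u_1)^2.\label{CoreB}
\end{align}

\begin{lemma}\label{LemCore}
The map from profiles to $\zeta$ is a bijection, with rational affine inverse, from the NE set of the core game onto $\mathcal S$.
\end{lemma}

\begin{proof}
Consider a red best response to any blue action. Equality holds in \eqref{Supply}, since otherwise some $v_q<1$ could be raised profitably. If some $u_j$ were fractional, another red coordinate would be fractional too, as $n$ is an integer. Along the line on which only these two vary and their sum is fixed, $\Phi_1$ has leading coefficient $-2$ for two intruders, and $-\psi$ for an intruder and a defender. This contradicts minimality, so $u\in\{0,1\}^n$. By \eqref{Order}, the ones occupy the first $a$ entries for some $a$. The least cost with $a$ ones is
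\begin{equation}\label{Reduced}
G(a,\zeta)-U(0)+2ba(\one^\top\zeta+w-1+\kappa).
\end{equation}

When \eqref{Supply} is tight, the blue best responses are exactly the actions with $\zeta\in\mathcal Z$ and $w=1-\kappa+\kappa u_1$. Suppose that $u_1=1$ at an NE. The last term of \eqref{Reduced} is then $2b\kappa a$. By the choice of $b$, only $a=0$ is optimal, which is a contradiction. Thus, $u_1=0$, and consequently $u=0$ and $w=1-\kappa$. The last term of \eqref{Reduced} now vanishes, and Lemma \ref{LemG} shows that $a=0$ is optimal if and only if $\zeta\in\mathcal S$. The optimal $v$ is unique, and it is affine in $\zeta$ by \eqref{Half}.
\end{proof}

\subsection{Realization by the Original Tasks}

\begin{lemma}\label{LemReal}
There is an $\varepsilon$-critical game whose equilibria are exactly those of the core game, extended by fixed rational coordinates. Its swarm size and the magnitudes of its data are at most $\poly$. For fixed $\varepsilon$, it is computable in polynomial time.
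\end{lemma}

\begin{proof}
The first four steps concern horizontal coordinates and the total costs $MJ_i$. Terms of $J_i$ that do not depend on the action of swarm $i$ are dropped.

\textit{Step 1: Vessels and defender costs.} Let $n_0=n+d+N+2$, and take an integer $M\geq4n_0^2b/\varepsilon$. Add to the core vessels a spare red defender $v_0$, assigned to $z_1$, which gives $n_0$ vessels. Fill each swarm to size $M$ with further intruders, called \emph{anchors}. A profile is \emph{pinned} if $v_0=0$, the red anchors are at $1$, and the blue anchors are at $0$. The red budget is $n$ plus the number of red anchors, and the blue budget is $M$. The constraints are strictly feasible, and on pinned profiles they reduce to those of the core game.

Give every defender the weights
\[
(l_{j1},l_{j2},l_{j4},l_{j5})=(\kappa,\kappa/2,\theta,\theta),\qquad\theta=1-3\kappa/2>0.
\]
For offsets with zero sum, the centroid terms cancel when \eqref{CostDf} is summed. The red defenders then contribute
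\[
\sum_{q=0}^d\bigl[v_q^2-2(\kappa z_{\sigma(q)}+\theta\Delta_q)v_q\bigr].
\]
Set $\theta\Delta_q=2e-\kappa/2$ in the $e$-th block, and $\Delta_0=-\sum_{q\geq1}\Delta_q$. This gives the last sum in \eqref{CoreR}, and the derivative with respect to $v_0$ is at least $1$ everywhere on the box. The blue defender has offset zero and contributes the last term of \eqref{CoreB}.

\textit{Step 2: Intruder costs.} Consider a formation of $\mu$ intruders with coordinates $x$ and formation weights $f_j$. Let $W=\operatorname{diag}\{f_j\}$ and $P=I-\one\one^\top/\mu$. Its formation cost is $x^\top Qx-2(PW\Delta)^\top x$, where $Q=PWP$ has entries
\[
Q_{jq}=W_{jq}-\frac{f_j+f_q}{\mu}+\frac{\operatorname{tr}W}{\mu^2}.
\]
All core intruders receive the avoidance weight $b$. In the red swarm, let $f_j=\psi\mu$ for all intruders, and give the core intruders the approach weight $Mb-\psi\mu-1$. In the blue swarm, give the core intruders $f_j=\mu$ and the approach weight $Mb-\mu$, and give the anchors equal formation weights with $\operatorname{tr}W=3\mu^2$. These weights are positive because $\mu<M$ and $b\geq\psi+1$.

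The quadratic terms in the core intruders are now $-\|u\|^2-\psi(\one^\top u)^2$ and $(\one^\top z)^2$. Avoidance contributes $2b$ times the product of $\one^\top u$, or of $\one^\top z$, with the sum of the opposing coordinates. On pinned profiles, the costs therefore differ from \eqref{CoreR} and \eqref{CoreB} only by linear terms in $u$ and $z$, respectively, with constant coefficients.

Offsets remove these differences. Indeed, if $\one^\top g=0$, then $\Delta=W^{-1}(g+\lambda\one)$ satisfies $PW\Delta=g$, and $\lambda$ can be chosen so that $\one^\top\Delta=0$. Choose the core entries of $g$ as required, and balance them on one anchor.

\textit{Step 3: Pinning.} Let the integer $C$ bound the magnitudes of the partial derivatives of $MJ_i$ in the coordinates of swarm $i$ over the box, for $i=1,2$, with the approach and avoidance terms of the anchors left out. Give all anchors the avoidance weight $B=4C+2$ and an approach weight $A\geq(M+1)B$, to be fixed in Step 4. These weights do not affect the game on pinned profiles.

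Let an anchor be at distance $\varrho>0$ from its target, and let $S$ be the sum of the distances of the opposing vessels from that same target. The derivative of its approach and avoidance terms with respect to $\varrho$ is
\[
2(A-MB)\varrho+2BS\geq2B(\varrho+S).
\]
The anchor can always be moved toward its target. If the red supply limit is tight, a red anchor is compensated by withdrawing a red vessel that is not an anchor. One with a positive coordinate exists, since these coordinates then sum to more than $n$. Whenever $\varrho+S\geq1/4$, the move lowers $MJ_i$ at a rate of at least $B/2-2C=1$.

At an NE, every anchor thus has $\varrho<1/4$. Each swarm has an anchor, and the targets are at distance $1$, so $S>3/4$ for both swarms. Hence, $\varrho=0$ for all anchors. Step 1 gives $v_0=0$, so the NE is pinned and restricts to a core NE. Conversely, $S\geq1$ against a pinned opponent, so every action can be changed to a pinned action of no greater cost. Each core NE therefore extends to an NE of the horizontal game.

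\textit{Step 4: The LMI and blue convexity.} Multiply the avoidance weights by $1-\varepsilon$, and let $Y$ be the resulting matrix $(M/2)\Xi_{\mathrm g}$. Consider its principal submatrix $Y_0$ on the $n_0$ vessels that are not anchors. Its defender block is the identity. Its intruder block is $\varepsilon MbI$ plus a matrix with entries of magnitude at most $b$. The entries linking intruders and defenders also have magnitude at most $b$. On a vector with intruder part $x$ and defender part $y$, the quadratic form of $Y_0$ is at least
\begin{align*}
&(\varepsilon Mb-n_0b)\|x\|^2-2n_0b\|x\|\|y\|+\|y\|^2\\
&\quad\geq(\varepsilon Mb-n_0b-2n_0^2b^2)\|x\|^2+\tfrac12\|y\|^2.
\end{align*}
Thus, $Y_0\succeq\frac12I$ by the choice of $M$. The weight $A$ enters $Y$ only by addition to the diagonal entries of the anchors. If $C'$ bounds the norm of $Y$ with $A$ omitted, the Schur complement shows that $Y\succ0$ whenever $A>C'+2(C')^2$.

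Return to the unscaled weights. In the blue matrix $Q$, all entries between a core intruder and an anchor have a common value $\omega$, and the anchor block is positive semidefinite. With $x$ denoting the anchor coordinates, the blue intruder quadratic form is at least
\[
(\one^\top z)^2+2\omega(\one^\top z)(\one^\top x)+(A-MB)\|x\|^2.
\]
It is nonnegative if $A\geq MB+M\omega^2$. Fix an integer $A$ that satisfies all three lower bounds. The vertical Hessian is the same, so conditions (2) and (3) of Definition \ref{DefCrit} hold.

\textit{Step 5: Vertical coordinates.} Give the defenders zero vertical offsets. For each intruder formation, use Step 2 to choose vertical offsets with zero sum and $PW\Delta=C''(1,\ldots,1,1-\mu)^\top$. Here $C''$ exceeds the magnitude of every vertical partial derivative of $MJ_i$ over the box when the offsets are zero. Each intruder derivative then has a fixed sign, which places that intruder on a fixed side of the battlefield in every best response. The defender costs are strictly convex, so the vertical game has exactly one NE, and it is rational.
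\end{proof}

\subsection{Universality and Complexity}

\begin{theorem}\label{ThmUniv}
Let $X\subset\mathbb{R}^{\nu_0}$ be a compact basic set, and let $\varepsilon\in(0,1)$. There are an $\varepsilon$-critical game and an integer $D$ for which
\[
D\bigl(z_1-\tfrac12,\ldots,z_{\nu_0}-\tfrac12\bigr)
\]
defines a bijection from the NE set onto $X$, where $z_j$ is the horizontal coordinate of blue intruder $j$. The inverse is a polynomial map with rational coefficients.
\end{theorem}

\begin{proof}
Compose the bijections of Lemmas \ref{LemSq}, \ref{LemEnc}, \ref{LemCore}, and \ref{LemReal}.
\end{proof}

\begin{corollary}
Let $\varepsilon\in(0,1)$. Every finite simplicial complex is homeomorphic to the NE set of an $\varepsilon$-critical game. For every real algebraic number $\alpha$, some $\varepsilon$-critical game has a unique NE, and its coordinates generate the field $\mathbb{Q}(\alpha)$.
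\end{corollary}

\begin{proof}
A complex is realized in the standard simplex by the equations $\prod_{j\in T}\xi_j=0$, where $T$ ranges over its nonfaces. The set $\{\alpha\}$ is defined by a polynomial equation and a rational isolating interval. Apply Theorem \ref{ThmUniv} to these sets.
\end{proof}

\begin{theorem}\label{ThmER}
Deciding whether a confrontation game has an NE is $\ER$-complete. For every fixed $\varepsilon\in(0,1)$, it is $\ER$-hard for $\varepsilon$-critical games whose data are bounded in magnitude by a polynomial in the swarm size.
\end{theorem}

\begin{proof}
Membership is Theorem \ref{ThmBR}. Lemmas \ref{LemEnc}, \ref{LemCore}, and \ref{LemReal} turn each hard square system of Lemma \ref{LemSq}, in polynomial time, into a game that has an NE exactly when the system is solvable. These systems have bounded coefficients and $R=16$, and $M$ exceeds both $N$ and $K$. Hence, $\poly$ is bounded by a polynomial in $M$.
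\end{proof}

The construction makes blue exactly indifferent on $\mathcal Z$. The last theorem shows that intractability does not depend on exact optimality.

\begin{theorem}\label{ThmGap}
For every fixed $\varepsilon\in(0,1)$, there is $c>0$ with the following property. Among $\varepsilon$-critical games with data of magnitude at most $M^c$, it is NP-hard to distinguish those with an NE from those with no $M^{-c}$-NE.
\end{theorem}

\begin{proof}
Encode a 3-SAT formula as a square system with $R=1$, the equations $\xi_j=\xi_j^2$, and one inequality per clause requiring its literals to sum to at least $1$. A satisfiable formula gives a game with an NE. Conversely, suppose that the game has a $\delta$-NE, with $\delta$ smaller than a suitable $1/\poly$. All costs have Lipschitz constants at most $\poly$. Moving a feasible profile by $\eta$ therefore changes the gain available to either swarm by at most $\poly\cdot\eta$.

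\textit{Step 1: Rounding the profile.} The pinning moves in the proof of Lemma \ref{LemReal} lower $MJ_i$ at rate at least $1$. Thus, every anchor has $\varrho\leq1/4+M\delta<3/4$, and so $S>1/4$ for both swarms. These moves then reach a pinned profile within distance $\poly\cdot\delta$. Raising a core red defender also lowers the cost at rate at least $1$, so a further change of at most $\poly\cdot\delta$ makes \eqref{Supply} tight. The result is a $\delta_1$-NE of the core game with $\delta_1\leq\poly\cdot\delta$.

If some $u_j$ is at distance $\eta$ from $\{0,1\}$, another red coordinate is at distance at least $\eta/n_0$ from $\{0,1\}$. The exchange in the proof of Lemma \ref{LemCore} has leading coefficient at most $-1$, so one of its two directions gains at least $(\eta/n_0)^2$. Hence, $\eta\leq n_0\sqrt{\delta_1}$. By \eqref{CoreB}, both $|\one^\top\zeta|$ and $|w-1+\kappa-\kappa u_1|$ are at most $\sqrt{\delta_1}$. Round $u$, and adjust $v$, $z$, and $w$ so that \eqref{Supply} is tight, $\zeta\in\mathcal Z$, and $w=1-\kappa+\kappa u_1$. This gives a $\delta_2$-NE with $u\in\{0,1\}^n$ and $\delta_2\leq\poly\cdot\sqrt\delta<1$.

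\textit{Step 2: Rounding the unknowns.} If $u_1=1$, then red gains at least $1$ by choosing $a=0$ in \eqref{Reduced}. If $u_1=0$ and $u_j=1$, exchanging them gains at least $1$ by \eqref{Order}. Thus, $u=0$, and \eqref{Gap} gives $h_s\leq h_0+\delta_3$ for all $s$, where $\delta_3=\delta_2/(2\kappa)$.

The cases $s=1,2$ give $|h_0|\leq\delta_3$, so the functions (a)--(d) in the proof of Lemma \ref{LemEnc} are at most $2\delta_3$. By (a), the functions in (b) differ from $2\kappa\zeta_{\pi(j)}^2-y_j$, and their sum differs from $h_0$, by at most $\poly\cdot\delta_3$. Each of them therefore has magnitude at most $\poly\cdot\delta_3$. With (c) and (d), the vector $\xi=D(\zeta_1,\ldots,\zeta_\nu)$ satisfies the square system up to an error $\delta_4\leq\poly\cdot\sqrt\delta$.

Every $\xi_j$ is within $2\delta_4$ of $\{0,1\}$. After rounding, each clause sum is an integer that is at least $1-7\delta_4$, so the formula is satisfied if $\delta_4<1/7$. Since $M$ exceeds the numbers of variables and clauses, this holds for $\delta=M^{-c}$ with $c$ a sufficiently large constant.
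\end{proof}

\begin{remark}
Compared with the hardness result in \cite{Carvalho}, Theorem \ref{ThmER} concerns games in which each player's own problem is easy. By Proposition \ref{PropPoly}, Theorem \ref{ThmUniv} fails if both costs are convex or both supply limits are redundant, and the construction uses just one nonconvex cost and one supply limit. The results do not address swarms of bounded size, offsets confined to the battlefield, or identical weights throughout each formation.
\end{remark}

\section{Numerical Example}\label{SecEx}
The pursuit mechanism of Lemma \ref{LemCore} is already present in the simulation scenario of \cite{Yuwen}, which has six vessels per swarm. Keep all its data except the common avoidance weight $b$ of the two red intruders. Their approach and formation weights are $0.45$ and $0.41$. For $0<b\leq0.45/6=0.075$ both costs are convex, so an NE exists by Proposition \ref{PropPoly}. The following calculation shows that no NE exists for
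\[
0.075<b\leq0.1365.
\]

Consider the vertical game. Its range is $[-1000,1000]$, both command centers are at $0$, and the red intruders have offsets $\pm100$. Write their coordinates as $u_{1,2}=\bar u\pm h$, let $S$ be the sum of the blue coordinates, and put $e=6b-0.45\in(0,0.369]$. The red intruders minimize
\[
-2e(\bar u^2+h^2)+4bS\bar u+0.82(h-100)^2
\]
subject to $|\bar u|+|h|\leq1000$. Changing signs shows that a minimizer has $S\bar u\leq0$ and $h\geq0$, and strict concavity gives $|\bar u|=1000-h$. After this substitution, the derivative in $h$ is
\[
4e(1000-2h)+4b|S|+1.64(h-100).
\]
This affine function is positive at $h=100$ and nonnegative at $h=1000$. Hence, $h\leq100$, and both $u_1$ and $u_2$ have the sign of $\bar u$ and magnitude at least $800$.

The three blue defenders are assigned to $u_1$, $u_1$, and $u_2$. Their weights are $(l_{j1},l_{j2},l_{j4},l_{j5})=(0.0012,0.55,0.1,0.8)$, and their offsets are $100$, $0$, and $-100$. Their unconstrained optimum has the sum
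\[
\frac{0.5506}{1.3512}(2u_1+u_2).
\]
Its centroid has magnitude at most $408$, and each defender is within $130$ of the centroid, so this optimum is feasible. The sum has the sign of $\bar u$ and magnitude above $970$.

The three blue intruders have the same offsets and the weights $(l_{j1},l_{j2},l_{j4})=(0.45,4.7\times10^{-6},0.41)$. Their optimum is also interior, and its sum has magnitude at most $3\cdot6000\,l_{j2}/(0.45-6l_{j2})<1$. Therefore, $S\bar u>0$, which contradicts red optimality. Thus, $b=0.075$ is exactly where this scenario first loses its equilibrium.

\section{Conclusion}\label{SecEnd}
This paper classified the existence of a pure NE in USV swarm confrontation with arbitrary positive weights. Best responses remain easy, but existence is $\ER$-complete and the NE set can reproduce any compact basic set. For sufficiently large swarms and offsets, this occurs within any prescribed relative distance of weights that satisfy the known LMIs. Whether existence becomes tractable when all intruders of a swarm have the same weights, or when the offsets fit inside the battlefield, remains open.

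\end{document}
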